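# LEAST SQUARES ESTIMATION OF LINEAR FUNCTIONALS UNDER EQUAL CONTINUOUS MARGINALS: SHARP LIMITS ON THE NUMBER OF COSINE TERMS

Claude

*Autonomous unpublished manuscript*

Peng and Schick estimate a linear functional of a bivariate distribution with equal continuous marginals by least squares on $m$ cosine functions of the pooled ranks. They prove efficiency under a spectral gap if $m\to\infty$ and $m^5/n\to0$. We determine exactly which deterministic sequences $m\to\infty$ can be used. The estimator is efficient for all square-integrable integrands and all distributions with a spectral gap if and only if $m=O(\sqrt n/\log n)$. The logarithm is the price of estimating the basis. If the gap is replaced by the existence of a copula density, the necessary and sufficient condition is $m=O(\log n)$. With neither assumption, no sequence $m\to\infty$ guarantees even $\sqrt n$-consistency.

*AMS 2020 subject classifications.* Primary 62G05, 62G20.

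*Key words and phrases.* Series estimator, estimated basis, copula, Rademacher–Menshov inequality, Remez inequality.

## 1. Introduction.

Consider independent observations $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, from a distribution $Q$ whose two marginals have the same unknown distribution function $F$. We assume throughout that $F$ is continuous. The parameter of interest is $\theta=\int\psi\,dQ$ for a given $\psi\in L_2(Q)$, a leading example being $P(X\le Y)$.

Every function $Ba(x,y)=a(x)-a(y)$ with $a\in L_2(F)$ has mean zero under $Q$. Peng and Schick (2005) use this to improve on the sample mean $P_n\psi=n^{-1}\sum_j\psi(Z_j)$. Let $\hat F$ be the empirical distribution function of the $2n$ pooled values, and put $u_k(t)=\sqrt2\cos(\pi kt)$. Let $H$ be the orthogonal projection onto the column space of the $n\times m$ design matrix with entries $u_k(\hat F(X_j))-u_k(\hat F(Y_j))$. Their estimator is the average residual

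$$\hat\theta_n=\hat\theta_n(\psi)=n^{-1}\mathbf 1^\top(I-H)\Psi,\qquad \Psi=(\psi(Z_1),\dots,\psi(Z_n))^\top. \tag{1.1}$$

We call it efficient if

$$\hat\theta_n=P_n(\psi-\psi_*)+o_p(n^{-1/2}), \tag{1.2}$$

where $\psi_*$ is the projection of $\psi$ onto the closure of the range of $B$ in $L_2(Q)$. They prove (1.2) when $m\to\infty$, $m^5/n\to0$, and the correlations between $a(X)$ and $a(Y)$ stay away from $\pm1$. The last requirement implies the following spectral gap.

ASSUMPTION 1. *There is a $\lambda>0$ such that $\int(Ba)^2\,dQ\ge\lambda^2\int a^2\,dF$ for all $a\in L_2(F)$ with mean zero.*

Under this assumption, Wang and Peng (2023) obtain (1.2) for an empirical likelihood estimator with the same estimated basis if $m\to\infty$ and $m^6/n\to0$. More is known for bases that are not estimated. Portier and Segers (2019) treat least squares with an intercept for $m=o(\sqrt n)$ under a leverage condition. Bias calculations of the kind made by Newey and Smith (2004) also point to $\sqrt n$. Cattaneo, Han and Lin (2023) give convergence rates for series regression on ranks. We are not aware of necessary and sufficient conditions for (1.1).

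One might guess that the condition is $m=o(\sqrt n)$, and that a sufficiently slow $m$ makes Assumption 1 unnecessary. Both guesses are wrong. For deterministic $m=m(n)\to\infty$ we prove the following.

1. Efficiency holds for all $\psi$ and all $Q$ satisfying Assumption 1 if and only if $m=O(\sqrt n/\log n)$.
2. Efficiency holds for all $\psi$ and all $Q$ with a density with respect to $F\times F$ if and only if $m=O(\log n)$. For every other sequence, no rate of convergence holds throughout this class.
3. For every sequence there are a $Q$ and a bounded $\psi$ for which $\hat\theta_n$ is not $\sqrt n$-consistent.

Each counterexample is a single pair $(Q,\psi)$ that does not change with $n$. In the first two results the parameter is $P(X\le Y)$. The lower bounds concern the estimator (1.1), not all estimators. If the true $F$ is used in place of $\hat F$, then $m=o(\sqrt n)$ suffices under Assumption 1, so estimating the basis does cost a logarithm. The reason is that each observation influences its own fitted value through the step it contributes to $\hat F$. The Rademacher–Menshov argument bounds this influence, and we construct a distribution for which the bound is essentially attained.

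Section 2 collects the tools. Sections 3, 4 and 5 treat the three results in turn. Section 6 proves the stochastic expansion used in Section 3.

## 2. Some preliminaries.

Applying $F$ to both coordinates almost surely preserves the ranks, and $X=F^{-1}(F(X))$ almost surely. We therefore assume from now on that $Q$ is a *copula*, that is, a distribution on $[0,1]^2$ with uniform marginals.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms and for the norms of $L_2[0,1]$ and $L_2(Q)$. Positive constants $c,C$ do not depend on $m$ or $n$. Put $u=(u_1,\dots,u_m)^\top$, let $V_m$ be the span of $u_1,\dots,u_m$, and let $S=\int Bu\,Bu^\top dQ$. The projection $\psi_m$ of $\psi$ onto $BV_m$ tends to $\psi_*$ in $L_2(Q)$, and both have mean zero. Hence

$$P_n(\psi_m-\psi_*)=o_p(n^{-1/2})\qquad\text{if } m\to\infty. \tag{2.1}$$

By linearity we also have

$$\hat\theta_n(\mathbf 1[x\le y])+\hat\theta_n(\mathbf 1[x>y])=1-|H\mathbf 1|^2/n. \tag{2.2}$$

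For $z=(x,y)$ put $g_z(t)=\frac12(\mathbf 1[x\le t]+\mathbf 1[y\le t])-t$. Then $\hat F(t)=t+\Delta(t)$ with $\Delta=n^{-1}\sum_jg_{Z_j}$, and $E\|\Delta\|_\infty^2\le C/n$. The function $\Delta_j=\Delta-g_{Z_j}/n$ is independent of $Z_j$ and within $1/n$ of $\Delta$. Let $\mathcal D$ be the space of bounded Borel functions on $[0,1]$ with the supremum norm. The first lemma is the leave-out argument of Schick (1987) and Peng and Schick (2005).

LEMMA 2.1. *For $d\in\mathcal D$ with $\|d\|_\infty\le h$, let $f_d$ be a vector-valued function with $\int f_d\,dQ=0$, and suppose that $\|f_d-f_e\|\le\ell\|d-e\|_\infty$. Here $Q$, $f$, $\ell$ and $h$ may depend on $n$. If $\sqrt n\,h\to\infty$, then*
$$\Big|\sum_j(f_{\Delta_j}-f_0)(Z_j)\Big|=O_p(\ell).$$
*If the Lipschitz bound holds pointwise, $\Delta_j$ may be replaced by $\Delta$.*

PROOF. Extend $f_d$ to all $d$ by truncating $d$ at $\pm h$. Let $D_j$ be the $j$-th summand, so that $E|D_j|^2\le C\ell^2/n$. For $i\ne j$ define $D_j^i$ in the same way, with $\Delta_j-g_{Z_i}/n$ in place of $\Delta_j$. Both $D_j$ and $D_j^i$ have mean zero given all observations other than $Z_j$, and $D_i^j$ does not involve $Z_j$. Therefore
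$$E D_i^\top D_j=E(D_i-D_i^j)^\top(D_j-D_j^i)\le\ell^2/n^2 .$$
Summing gives the first claim. In the pointwise case the replacement changes the sum by at most $\ell$. □

Put $W_d(x,y)=u(x+d(x))-u(y+d(y))$. Then $W_0=Bu$, and the rows of the design matrix are $W_\Delta(Z_j)^\top$. We have

$$\int W_d\,dQ=0,\qquad |W_d|\le C\sqrt m,\qquad |W_d-W_e|\le Cm^{3/2}\|d-e\|_\infty. \tag{2.3}$$

A variance bound and Lemma 2.1 give

$$|P_nW_0|=O_p(\sqrt{m/n}),\qquad |P_n(W_\Delta-W_0)|=O_p(m^{3/2}/n). \tag{2.4}$$

Call $L:\mathcal D\to\mathbb R^m$ an *integral map* if $Le=\int_0^1 e(t)v(t)\,dt$ for some integrable $\mathbb R^m$-valued $v$. The next proof adapts the dyadic proof of the Rademacher–Menshov inequality; see Kashin and Saakyan (1989).

LEMMA 2.2. *Let $m\ge2$ and let $L$ be an integral map. Suppose $W:[0,1]^2\to\mathbb R^m$ satisfies $|W|\le w\sqrt m$ and $\|\beta^\top W\|\le w|\beta|$ for all $\beta$. Then the function $z\mapsto W(z)^\top Lg_z$ has $L_2(Q)$ norm at most $Cw\|L\|\log m$.*

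PROOF. For disjoint sets $E_i$, averaging $|L\sum_i\pm\mathbf 1_{E_i}|^2$ over the signs gives $\sum_i|L\mathbf 1_{E_i}|^2\le\|L\|^2$. Since $g_z(t)=1-t-\frac12(\mathbf 1_{[0,x)}+\mathbf 1_{[0,y)})(t)$, it suffices to bound $W^\top L\mathbf 1_{[0,x)}$.

Let $J=\lceil\log_2m\rceil$ and $x'=2^{-J}\lfloor2^Jx\rfloor$. For $x<1$, the interval $[0,x')$ is a disjoint union of dyadic intervals, at most one from each of $J$ levels. A given level contributes at most $(\sum_E(W^\top L\mathbf 1_E)^2)^{1/2}$, where the sum is over all intervals of that level. This has norm at most $w\|L\|$. Finally, since $X$ is uniform,
$$E|L\mathbf 1_{[X',X)}|^2=\int_0^{2^{-J}}\sum_i|L\mathbf 1_{[i2^{-J},\,i2^{-J}+s)}|^2\,ds\le\|L\|^2/m .$$
So the leftover interval also contributes at most $w\|L\|$. □

We need three classical inequalities for a trigonometric polynomial $T$ of degree at most $m$ in the variable $\pi t$; see Borwein and Erdélyi (1995, Section 5.1).

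- *Bernstein:* $\|T'\|_\infty\le\pi m\|T\|_\infty$.
- *Remez* (in the trigonometric form due to Erdélyi): if $T$ is even or odd and $|T|\le1$ on $[0,1]$ outside a set of measure $\epsilon\le1/4$, then $\|T\|_\infty\le e^{C\epsilon m}$ with an absolute constant $C$.
- *Videnskii:* $\sup_J|T'|\le Cm^2\sup_J|T|$ for an interval $J$, where $C$ depends only on a lower bound for the length of $J$.

It remains to justify the word "efficient". Peng and Schick (2005, Section 3) show that the tangent space is contained in the space $\mathcal K$ of mean zero functions orthogonal to the range of $B$. They conjecture equality, and note that it holds if the bounded elements of $\mathcal K$ are dense in $\mathcal K$. Indeed, $1+n^{-1/2}h$ is the $Q$-density of a distribution with equal marginals whenever $h\in\mathcal K$ and $|h|\le\sqrt n$. Given equality, the canonical gradient is $\psi-\theta-\psi_*$, and (1.2) is the usual characterization of a least dispersed regular estimator.

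LEMMA 2.3. *If $Q$ satisfies Assumption 1 or has a density, then the bounded elements of $\mathcal K$ are dense in $\mathcal K$.*

PROOF. Let $f\in\mathcal K$ be orthogonal to all bounded elements of $\mathcal K$. It is then orthogonal to every bounded function that annihilates the range of $B$. By the Hahn–Banach theorem, $Ba_k\to f$ in $L_1(Q)$ for some mean zero $a_k$. We claim that $f=Ba$ for a measurable $a$.

Under Assumption 1, the inequality $\int|Ba|\,dQ\ge\frac{\lambda^2}2\iint|Ba|\,dx\,dy$ holds for indicators $a$. Integration over level sets extends it to all integrable $a$. Thus $a_k$ converges in $L_1$, and the claim follows.

If $Q$ has a density, pass to a subsequence along which $Ba_k$ converges almost surely. Call $x$ and $y$ equivalent if $a_k(x)-a_k(y)$ converges. Almost every $x$ lies in a class of positive measure, and there are countably many such classes. Choose a point $x_0$ in each, and put $a(x)=\lim(a_k(x)-a_k(x_0))$ on that class. This proves the claim.

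Now let $\bar a_M$ be $a$ truncated at $\pm M$. Since $|B\bar a_M|\le|f|$, we have $B\bar a_M\to f$ in $L_2(Q)$. As $f\in\mathcal K$, this forces $f=0$. □

## 3. Behavior of the estimator under a spectral gap.

THEOREM 3.1. *Let $m\to\infty$.*

*(a) If $m=O(\sqrt n/\log n)$, then (1.2) holds for every copula $Q$ satisfying Assumption 1 and every $\psi\in L_2(Q)$.*

*(b) Otherwise, for each $\eta\in(0,1)$ there is a copula with a density $q\ge\eta$ for which (1.2) fails with $\psi=\mathbf 1[x\le y]$. If in addition $m^2/n\to0$, the copula can be chosen so that $\sqrt n(\hat\theta_n-\theta)\to-\infty$ in probability along a subsequence.*

A density $q\ge\eta$ gives Assumption 1 with $\lambda^2=2\eta$. It also satisfies the stronger Condition 1 of Peng and Schick (2005).

The proof rests on an expansion with an explicit bias. Under Assumption 1 we have $\psi_*=Ba_*$ for a unique mean zero $a_*$. For a mean zero $a$, let $\tilde a$ minimize $\|B(a-\tilde a)\|$ over $V_m$. Define an integral map, depending linearly on $a$, by

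$$L_ae=S^{-1}\Big[\int Bu\,B(\tilde a'e)\,dQ-\int B(u'e)\,B(a-\tilde a)\,dQ\Big].$$

For any integral map $L$ put $\tau_Q(L)=\int Bu(z)^\top Lg_z\,dQ(z)$.

LEMMA 3.1. *Suppose Assumption 1 holds. Then the design matrix has rank $m$ with probability at least $1-Cm^2/n$. If $m\to\infty$ and $m^2/n\to0$, then*
$$\hat\theta_n=P_n(\psi-\psi_*)+\frac{\tau_Q(L_{a_*})}n+o_p(n^{-1/2})+O_p\Big(\frac{m^2\log m}{n^{3/2}}\Big). \tag{3.1}$$

The proof is in Section 6.

PROOF OF THEOREM 3.1(a). Consider the seminorm $\omega(a)=\inf_b\{m\|a-b\|+\|b'\|\}$, where $b$ ranges over the absolutely continuous functions. We show that

$$\|L_a\|\le C\omega(a), \tag{3.2}$$

with $C$ depending only on $\lambda$. By Parseval's identity, $\|f'\|\le\pi m\|f\|$ for $f\in V_m$. So the definition gives $\|L_a\|\le C(\|\tilde a'\|+m\|a-\tilde a\|)$. We may take $b$ to have mean zero. Its partial cosine sum $\bar b\in V_m$ satisfies $\|\bar b'\|\le\|b'\|$ and $\|b-\bar b\|\le\|b'\|/m$. Moreover,
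$$\lambda\|\tilde a-\bar b\|\le\|B(\tilde a-\bar b)\|\le\|B(a-\bar b)\|\le2\|a-\bar b\| .$$
These bounds yield (3.2).

Smooth functions are dense in $L_2$, so $\omega(a_*)=o(m)$. Lemma 2.2 now gives $\tau_Q(L_{a_*})=o(m\log m)$. Thus (3.1) reduces to (1.2) if $m=O(\sqrt n/\log n)$. □

PROOF OF THEOREM 3.1(b). Suppose first that $m^2/n$ does not tend to zero, and take $q=1$. If (1.2) held for $\mathbf 1[x\le y]$, it would hold for $\mathbf 1[x>y]$ by symmetry, and (2.2) would give $|H\mathbf 1|^2=o_p(\sqrt n)$.

Given the unordered pairs $\{X_j,Y_j\}$, the signs $\sigma_j$ of $X_j-Y_j$ are independent and symmetric, and $|H\mathbf 1|^2=\sigma^\top H_0\sigma$ for a fixed projection $H_0$ with the same rank $r$ as $H$. This form has conditional mean $r$ and conditional variance at most $2r$. Apply Lemma 3.1 to the first $\lfloor c\sqrt n\rfloor$ columns, with $c$ small. Along a subsequence, $r\ge\lfloor c\sqrt n\rfloor$ with probability at least $1/2$. This is a contradiction.

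From now on let $m^2/n\to0$. Along a subsequence we then have $m\log m/\sqrt n\to\infty$.

*Step 1: the density.* For an integer $m\ge100$, let $p$ be the even member of $\{m-1,m\}$, let $N=\lfloor\sqrt m\rfloor$, and put $f_l=1-l/N$. Define
$$\begin{aligned}
\kappa(x,y)&=1+\sum_{l=1}^Nf_lu_l(x)u_l(y),\\
r(x,y)&=(\cos\pi px-\cos\pi py)(\kappa(x,y)-1),\\
s(x,y)&=\sin(\pi(p-2)x)\cos(2\pi y)+\cos(2\pi x)\sin(\pi(p-2)y).
\end{aligned}$$
The function $\kappa$ is the average of Fejér kernels at $\pi(x-y)$ and $\pi(x+y)$, so $\kappa\ge0$. Each of $\kappa-1$, $r$ and $s$ integrates to zero in either variable. Since $|r|\le2(\kappa+1)$ and $|s|\le2$, the function

$$\tfrac12(1+\kappa)+\tfrac18(r+s) \tag{3.3}$$

is a copula density.

Fix a small $\delta\le\min\{1/4,(1-\eta)/2\}$. Choose sample sizes $n_k$ such that the numbers $m_k=m(n_k)$ satisfy $m_1\ge100$, $m_k\ge4m_{k-1}$, and

$$\log m_{k-1}=o(\delta^k\log m_k),\qquad \frac{m_k}{\sqrt{n_k}}=o(\delta^{2k}),\qquad \frac{\delta^{2k}m_k\log m_k}{\sqrt{n_k}}\to\infty. \tag{3.4}$$

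Let $Q_i$ have the density $q_i$ given by (3.3) with $m=m_i$. Let $Q$ have density
$$q=1+\sum_{i\ge1}\delta^i(q_i-1)\ge1-2\delta .$$
Then $q\ge\eta$, and Assumption 1 holds with $\lambda=1$. In the rest of the proof $m=m_k$, the constants are absolute, and $k$ is large depending on $\delta$.

*Step 2: the function $a_*$.* Write $\bar q(x,y)=\frac12(q(x,y)+q(y,x))$, and define $\bar q_i$ likewise. Let $\bar Q$ be the operator with kernel $\bar q$. It has norm at most $2\delta$ on mean zero functions, and

$$\int Ba\,Bb\,dQ=2\langle(I-\bar Q)a,b\rangle. \tag{3.5}$$

For $\psi=\mathbf 1[x\le y]$ the normal equation reads $(I-\bar Q)a_*(t)=\frac12-\int_0^t\bar q(t,y)\,dy$. Hence
$$a_*(t)=\tfrac12-t+\sum_i\delta^ib_i(t),\qquad b_i(t)=\int(\bar q_i(t,y)-1)(a_*(y)-\mathbf 1[y\le t])\,dy .$$
We have $\|a_*\|\le\|Ba_*\|\le1$, so $\|b_i\|\le2$. Since $\frac12-t$ is orthogonal to $\cos2\pi t$, it follows that $|\langle a_*,\cos2\pi\cdot\rangle|\le4\delta$.

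Now $\bar q_k-1=\frac12(\kappa-1)+\frac18s$. The first summand contributes
$$\frac12\sum_{l=1}^Nf_l\Big[\langle a_*,u_l\rangle u_l(t)-\frac{\sin2\pi lt}{\pi l}\Big]$$
to $b_k$, and the derivative of this function has norm at most $C\sqrt m$. The term $\cos(2\pi t)\sin(\pi(p-2)y)$ of $s$ contributes a function with derivative bounded by $C$. The remaining term contributes
$$\frac18\sin(\pi(p-2)t)\Big[\langle a_*,\cos2\pi\cdot\rangle-\frac{\sin2\pi t}{2\pi}\Big].$$
This differs from $c_0(u_p-u_{p-4})$, where $c_0=1/(32\sqrt2\pi)$, by a function of norm at most $\delta$.

The same calculation shows that $\|b_i'\|\le Cm_i$ for every $i$. Use this bound for $i<k$, use $\|b_i\|\le2$ for $i>k$, and note that $m_{k-1}=o(\delta^km)$ by (3.4). With $a^\circ=u_p-u_{p-4}$ we obtain
$$\omega(a_*-c_0\delta^ka^\circ)\le C\delta^{k+1}m .$$

Put $L^\circ e=\int_0^1u\,(a^\circ)'e\,dt$, so that $\|L^\circ\|\le Cm$. Since $a^\circ\in V_m$, identity (3.5) gives $\|S-2I\|\le4\delta$ and $\|L_{a^\circ}-L^\circ\|\le C\delta m$. Together with (3.2) this yields

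$$\|L_{a_*}-c_0\delta^kL^\circ\|\le C\delta^{k+1}m,\qquad\|L_{a_*}\|\le C\delta^km. \tag{3.6}$$

*Step 3: the bias.* The integrand of $\tau_Q(L)$ is antisymmetric in $(x,y)$. Thus $\tau_Q=\sum_i\delta^i\tau_{Q_i}$, and only the term $r/8$ in (3.3) contributes. We have
$$r(x,y)=\frac12\sum_{l=1}^Nf_l\sum_\pm\big[u_{p\pm l}(x)u_l(y)-u_l(x)u_{p\pm l}(y)\big].$$
Let $U_l(t)=\int_0^tu_l$, so that $\|U_l\|_\infty\le1/l$. For positive integers $j,l,\nu$,
$$\iint Bu_\nu(x,y)\,g_{(x,y)}\,u_j(x)u_l(y)\,dx\,dy=\tfrac12\big(\mathbf 1[\nu=j]U_l-\mathbf 1[\nu=l]U_j\big).$$
Therefore

$$\tau_{Q_i}(L)=\frac1{16}\sum_{l=1}^Nf_l\sum_\pm\big[(LU_l)_{p\pm l}-(LU_{p\pm l})_l\big]. \tag{3.7}$$

Here $p$, $N$ and $f_l$ are those belonging to $m_i$, and coordinates with index above $m$ are read as zero.

The terms $(LU_{p\pm l})_l$ contribute at most $C\|L\|$ in total. Hence $|\tau_{Q_i}(L)|\le C\|L\|\log m_i$ for all $i$. For $i>k$ the terms $(LU_l)_{p\pm l}$ vanish, so that $|\tau_{Q_i}(L)|\le C\|L\|$.

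Now take $i=k$ and $L=L^\circ$. For $l<j$ we have $u_j'U_l=j(u_{j+l}-u_{j-l})/(\sqrt2\,l)$. For $3\le l\le N$ this gives $(L^\circ U_l)_{p-l}=-p/(\sqrt2\,l)$. The terms that would cancel these are absent, because $p+l>m$. Thus
$$\tau_{Q_k}(L^\circ)=-\frac p{16\sqrt2}\sum_{l=3}^N\frac{f_l}l+O(m)=-\frac{m\log m}{32\sqrt2}+O(m).$$
Combining these estimates with (3.6) and (3.4), we get
$$\tau_Q(L_{a_*})\le\delta^{2k}m\log m\Big(-\frac{c_0}{32\sqrt2}+C\delta+o(1)\Big).$$
For small $\delta$ the right side is at most $-c\,\delta^{2k}m\log m$. By (3.4), this bias dominates all other terms in the expansion (3.1) of $\hat\theta_n-\theta$ along $n_k$. So $\sqrt n(\hat\theta_n-\theta)\to-\infty$ in probability along $n_k$. □

## 4. Behavior of the estimator for distributions with a density.

THEOREM 4.1. *Let $m\to\infty$.*

*(a) If $m=O(\log n)$, then (1.2) holds for every copula $Q$ with a density and every $\psi\in L_2(Q)$.*

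*(b) Otherwise, for every positive sequence $r_n\to0$ there is a copula with an almost everywhere positive density such that, for $\psi=\mathbf 1[x\le y]$,*
$$\limsup_nP(\hat\theta_n<\theta-r_n)\ge1/2 .$$

For part (a) we show that a density alone keeps the smallest eigenvalue $\lambda_m^2$ of $S$ from decaying exponentially.

LEMMA 4.1. *If $Q$ has a density $q$, then $\lambda_m\ge e^{-o(m)}$.*

PROOF. Fix $\epsilon\le1/16$ and choose $M$ with $Q(q>M)\le\epsilon$. Let $a\in V_m$ have norm one. As a polynomial in $\cos\pi t$, it takes each value at most $m$ times on $[0,1]$. In particular $r=\|Ba\|/\sqrt\epsilon$ is positive.

Let $\mu$ be the law of $a(X)$, and put $G=\{v:\mu[v-r,v+r]\ge\epsilon/M\}$. Since $\int\mu[v-r,v+r]\,dv=2r$, the set $G$ has Lebesgue measure at most $2rM/\epsilon$. Moreover,
$$P(a(X)\notin G)\le Q(|Ba|>r)+Q(q>M)+M\cdot\epsilon/M\le3\epsilon .$$
A change of variables gives $\int_{\{a\in G\}}|a'|\le2mrM/\epsilon$. So $|a'|\le2mrM/\epsilon^2$ outside a set of measure at most $4\epsilon$. The Remez inequality yields
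$$1\le\|a'\|_\infty\le2mM\epsilon^{-5/2}e^{4C\epsilon m}\|Ba\| .$$
As $\epsilon$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 4.1(a). By Lemma 4.1, both $m$ and $1/\lambda_m$ are $n^{o(1)}$. Write $\psi_m=\gamma^\top W_0$, so that $|\gamma|\le\|\psi\|/\lambda_m$. From (2.3) and variance bounds,
$$\|P_nW_\Delta W_\Delta^\top-S\|+\Big|P_n\psi W_\Delta-\int\psi W_0\,dQ\Big|=O_p(m^2/\sqrt n).$$
The least squares coefficients therefore satisfy $|\hat\gamma-\gamma|=O_p(n^{-1/2+o(1)})$. By (2.4),
$$\hat\theta_n-P_n(\psi-\psi_m)=-(\hat\gamma-\gamma)^\top P_nW_\Delta-\gamma^\top P_n(W_\Delta-W_0)=O_p(n^{-1+o(1)}).$$
Now use (2.1). □

For the converse we let a small fraction of the pairs drift in one direction. The drift is balanced by jumps too rare to be observed. We describe the construction in the generality needed in Section 5.

Fix an integer $K\ge1$ and $\alpha\in(0,1/4]$. Define $\phi:\mathbb R\to[0,1]$ by $\cos\pi\phi(x)=\cos\pi Kx$. Let $x_i(t)$ be the point of the cell $[(i-1)/K,i/K]$ at which $\phi=t$, and put $A=\{x\in[0,1]:\phi(x)\le1-\alpha\}$.

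Let $I$, $T$ and $\xi$ be independent and uniform on $\{1,\dots,K\}$, $(1-\alpha,1]$ and $(0,n^{-3})$, respectively. Let $T'$ be $T+\xi$ reduced modulo $\alpha$ to $(1-\alpha,1]$, and let $D_n$ be the law of $(x_I(T),x_I(T'))$. If $R_n$ is any distribution with both marginals uniform on $A$, then

$$Q_n=(1-\alpha)R_n+\alpha D_n \tag{4.1}$$

is a copula. Call $Z_j$ a *bulk pair* if $X_j\in A$, and a *drifting pair* otherwise.

LEMMA 4.2. *Let $m\to\infty$ and sample from $Q_n$. With probability tending to one, every drifting pair has adjacent pooled ranks. There is a nonrandom $\chi\in V_m$ such that $|\chi'|\le K$ everywhere and $|\chi'|\le Ce^{-cm}$ within distance $\alpha/(4K)$ of $A$, and such that the sum of*
$$v_j=\chi(\hat F(Y_j))-\chi(\hat F(X_j))$$
*over the drifting pairs tends to $K\alpha/4$ in probability.*

PROOF. Outside an event of probability $O(1/n)$, no reduction modulo $\alpha$ occurs, and no two coordinates of different pairs are within $n^{-3}$ of each other. This gives the first claim.

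Extend $(t-1+\alpha/2)_+$ from $[0,1]$ to an even function of period 2. Let $b$ be its convolution with the probability density on $[-1,1]$ proportional to $\cos^{2N}(\pi t/2)$, where $N=\lfloor m/K\rfloor$. Then $b$ is a cosine polynomial of degree at most $N$, and $|b'|\le1$. The density has exponentially small mass outside any fixed neighborhood of zero. Hence $|b'|\le Ce^{-cm}$ on $[0,1-3\alpha/4]$, and $b'\to\mathbf 1_{(1-\alpha/2,1)}$ uniformly on compact subsets of $[0,1)\setminus\{1-\alpha/2\}$.

Let $\chi$ be $b(Kx)=b(\phi(x))$ minus its mean. The bounds on $\chi'$ follow. For a drifting pair with adjacent ranks, $|v_j|\le K/(2n)$. If also $\phi(X_j)$ stays away from 1, then with probability tending to one $v_j=Kb'(\phi(t_j))/(2n)$ for some $t_j$ within $\|\Delta\|_\infty+1/n$ of $X_j$. Since $\phi(X_j)$ is uniform, the law of large numbers gives the last claim. □

The vector $v$ lies in the column space of the design matrix. Therefore

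$$|H\mathbf 1|\ge|\mathbf 1^\top v|/|v|. \tag{4.2}$$

PROOF OF THEOREM 4.1(b). The copula densities form a complete metric space under the $L_1$ distance. Let $O_k$ be the set of those for which
$$P(|H\mathbf 1|^2>2nr_n)>1-1/k\quad\text{for some }n\ge k .$$
This set is open, and we show that it is dense.

Given a density $q_0$, take $K=1$ and let $R_n$ be $q_0$ rescaled to $[0,1-\alpha]^2$. Then $Q_n$ has a density. As $\alpha\to0$, this density tends to $q_0$ in $L_1$, uniformly in $n$. Fix $\alpha$, and pass to a subsequence along which $m/\log n\to\infty$. With probability tending to one, Lemma 4.2 gives $|v_j|\le Ce^{-cm}=o(1/n)$ for all bulk pairs, and so $|v|^2\le1/(4n)$. It also gives $\mathbf 1^\top v\to\alpha/4$. By (4.2), $|H\mathbf 1|^2\ge n\alpha^2/5$ with probability tending to one. So $O_k$ is dense.

The set of densities whose zero set has measure less than $1/k$ is also open and dense. By Baire's theorem, some almost everywhere positive density $q$ lies in every $O_k$. On the event $|H\mathbf 1|^2>2nr_n$, one of the two estimators in (2.2) falls more than $r_n$ below its target. Interchanging $X$ and $Y$ leaves $H$ unchanged and interchanges these two estimators. Thus $q(x,y)$ or $q(y,x)$ has the required property. □

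## 5. Behavior of the estimator for arbitrary distributions.

Let $\mathcal C$ be the set of copulas with $Q(X=Y)=0$, with the topology of weak convergence. It is a $G_\delta$ subset of the compact metrizable space of all copulas, and hence completely metrizable. Give $C([0,1]^2)$ the supremum norm.

THEOREM 5.1. *For every sequence $m\to\infty$ there are a copula $Q$ and a bounded $\psi$ such that $\sqrt n(\hat\theta_n-\theta)$ is not bounded in probability. If $m=O(\log n)$, this holds for a residual set of pairs $(Q,\psi)$ in $\mathcal C\times C([0,1]^2)$.*

PROOF. By Theorem 4.1(b) we may assume that $m=O(\log n)$. Put
$$\Gamma_n(\psi)=\sqrt n\,(P_n\psi-\hat\theta_n(\psi))=n^{-1/2}(H\mathbf 1)^\top\Psi .$$
Let $O_k$ be the set of pairs $(Q,\psi)$ for which $P(|\Gamma_n(\psi)|>k)>1/3$ for some $n\ge k$. The matrix $H$ is locally constant at samples without ties, so $O_k$ is open by the continuous mapping and portmanteau theorems. By Baire's theorem it suffices to show that $O_k$ is dense. Fix a pair $(Q_0,\psi_0)$.

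*Step 1: the approximating copulas.* We approximate $Q_0$ by mass on line segments, much as in Mikusiński, Sherwood and Taylor (1992). Let $K$ be even, and divide $[0,1]^2$ into squares $E_{ij}$ of side $2/K$. Let $(I,I')$ take each of the values $(2i-1,2j)$ and $(2i,2j-1)$ with probability $Q_0(E_{ij})/2$. Then $I$ and $I'$ are uniform on $\{1,\dots,K\}$, and $I\ne I'$.

Put $\zeta=m/\sqrt n$. Let $T$ be uniform on $[0,1-\alpha]$ and $\sigma$ uniform on $\{-1,0,1\}$, with $(I,I')$, $T$ and $\sigma$ independent. Set $T'=T+\sigma\zeta$ if this lies in $[0,1-\alpha]$, and $T'=T$ otherwise. This transition is symmetric, so $T'$ is uniform as well. Let $R_n$ be the law of $(x_I(T),x_{I'}(T'))$, and define $Q_n\in\mathcal C$ by (4.1).

We have $R_n(E_{ij})=Q_0(E_{ij})$. So for large $K$ and small $\alpha$, all $Q_n$ lie in a prescribed neighborhood of $Q_0$. Fix such $K$ and $\alpha$, with $\alpha$ so small that the Remez factor $e^{C\alpha m}$ is at most $n^{1/4}$ for large $n$. We now sample from $Q_n$ and let $n\to\infty$.

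*Step 2: $H\mathbf 1$ is large.* Apply Lemma 2.1 to
$$f_d(x,y)=\mathbf 1_A(x)\big[\chi(y+d(y))-\chi(x+d(x))\big],$$
with $h=\alpha/(4K)$ and the pointwise Lipschitz constant $Ce^{-cm}$. Since $\chi$ is a function of $\phi$, we have $|f_0|\le C\zeta e^{-cm}$ almost surely. The sum of the $v_j$ over the bulk pairs is therefore $O_p(me^{-cm})$. With Lemma 4.2 we get
$$\mathbf 1^\top v=K\alpha/4+o_p(1),\qquad |v|^2=O_p(n^{-1}+m^2e^{-2cm}).$$
As $m=O(\log n)$, (4.2) shows that for some $c_1>0$,

$$P(|H\mathbf 1|\ge e^{c_1m})\to1. \tag{5.1}$$

*Step 3: one of a few fixed sets detects $H\mathbf 1$.* For $a\in V_m$, let $M$ be the maximum of $|Ba|$ on the support of $R_n$, and let $M'=\max_A|a'|$. The inequalities of Remez and Bernstein give
$$\|a'\|_\infty\le n^{1/4}M',\qquad\|a''\|_\infty\le\pi mn^{1/4}M' .$$
For large $n$, therefore, $a'$ varies by at most $M'/2$ on intervals of length $\zeta$.

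Let $y\in A$ satisfy $|a'(y)|=M'$. The support of $R_n$ contains two points $(x,y)$ and $(x,y')$ with $|y-y'|=\zeta/K$. Hence $2M\ge|a(y)-a(y')|\ge\zeta M'/(2K)$, that is,
$$M'\le4KM/\zeta .$$

Put $w_j=a(\hat F(X_j))-a(\hat F(Y_j))$. Since $m\to\infty$, we have $\|\Delta\|_\infty\le\zeta/(48K)$ with probability tending to one. Thus, with probability tending to one and simultaneously for all $a\in V_m$,
$$\begin{aligned}
|w_j-Ba(Z_j)|&\le3M'\|\Delta\|_\infty\le M/4&&\text{for bulk pairs,}\\
|w_j|&\le\|a'\|_\infty/(2n)\le M&&\text{for drifting pairs.}
\end{aligned}$$
In particular $|w|\le2\sqrt n\,M$.

The support of $R_n$ consists of at most $3K^2$ segments $t\mapsto(x_i(t),x_{i'}(t+s\zeta))$ with $s\in\{-1,0,1\}$. On each, $t$ ranges over an interval of length at least $1/2$, and $Ba$ is a trigonometric polynomial of degree at most $m$ in $\pi t/K$. Cut each segment into $m^3$ equal pieces, and let $\mathcal E$ be the collection of pieces. By Videnskii's inequality, for large $m$ there is a piece on which $Ba$ has constant sign and $|Ba|\ge M/2$.

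Each piece has probability at least $c/m^3$. By Chebyshev's inequality, with probability tending to one every piece contains at least $cn/(2m^3)$ observations. Consequently
$$\max_{E\in\mathcal E}\Big|\sum_jw_j\mathbf 1_E(Z_j)\Big|\ge c\sqrt n\,|w|/m^3$$
for every $w$ in the column space. Taking $w=H\mathbf 1$ and using (5.1), we conclude that $\max_{E\in\mathcal E}|\Gamma_n(\mathbf 1_E)|\to\infty$ in probability.

*Step 4: perturbing $\psi_0$.* Given $\epsilon>0$, let $f=\sum_E\xi_E\mathbf 1_E$, where the $\xi_E$ are uniform on $[-\epsilon,\epsilon]$ and independent of each other and of the sample. Condition on the sample and on all coefficients except that of a maximizing piece. The conditional probability of $|\Gamma_n(f)|\le2k$ is then at most $2k/(\epsilon\max_E|\Gamma_n(\mathbf 1_E)|)$.

So for some $n\ge k$ and some fixed choice of the coefficients, $P(|\Gamma_n(f)|>2k)>2/3$. The pieces are disjoint up to null sets. By approximation in $L_1(Q_n)$ with this $n$ fixed, the same inequality holds for a continuous $f$ with $\|f\|_\infty\le\epsilon$. Since $\Gamma_n$ is linear, one of $(Q_n,\psi_0)$ and $(Q_n,\psi_0+f)$ lies in $O_k$. □

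## 6. Proof of Lemma 3.1.

*Dependence on the basis.* For $a\in V_m$ put $a^{[r]}(t)=\sup_{|s|\le2/m}|a^{(r)}(t+s)|$. Taylor's series and the bounds $\|a^{(k)}\|\le(\pi m)^k\|a\|$ give

$$\|a^{[r]}\|\le e^{2\pi}(\pi m)^r\|a\|. \tag{6.1}$$

Regard $W_d$ as the operator $\beta\mapsto\beta^\top W_d$ from $\mathbb R^m$ to $L_2(Q)$. It is a smooth function of $d\in\mathcal D$. Its $r$-th derivative in the directions $e_1,\dots,e_r$ maps $\beta$ to $B[a^{(r)}(\cdot+d)e_1\cdots e_r]$, where $a=\beta^\top u$. By (6.1), this derivative has norm at most $C_rm^r$ when $\|d\|_\infty\le1/m$.

Let $h=c_1/m$ with a small constant $c_1\le1$. For $\|d\|_\infty\le h$, the eigenvalues of $\int W_dW_d^\top dQ$ then lie in $[\lambda^2/4,C]$. On this ball define
$$\gamma(d)=\Big(\int W_dW_d^\top dQ\Big)^{-1}\int\psi W_d\,dQ,\qquad\varepsilon_d=\psi-\gamma(d)^\top W_d .$$
By the chain rule,

$$\|D^r\gamma(d)\|\le Cm^r,\qquad r=0,1,2. \tag{6.2}$$

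We have $\int\varepsilon_d\,dQ=\theta$, $\int W_d\varepsilon_d\,dQ=0$, $\|\varepsilon_d\|\le\|\psi\|$ and $\varepsilon_0=\psi-\psi_m$. Moreover,

$$\|\varepsilon_d-\varepsilon_e\|\le Cm\|d-e\|_\infty,\qquad|\varepsilon_d-\varepsilon_e|\le Cm^{3/2}\|d-e\|_\infty. \tag{6.3}$$

Differentiating $\int W_d\varepsilon_d\,dQ=0$ shows that each $D\gamma(d)$ is an integral map. Since $\psi-Ba_*$ is orthogonal to the range of $B$, it also shows that $D\gamma(0)=-L_{a_*}$.

*The empirical Gram matrix.* Let $\Omega$ be the event on which the following hold:

- $\|\Delta\|_\infty+1/n\le h$;
- $\|P_nW_0W_0^\top-S\|\le\lambda^2/2$;
- each interval $[(i-1)/m,i/m]$ contains at most $2n/m$ of the $X_j$ and at most $2n/m$ of the $Y_j$.

Second moment bounds give $P(\Omega)\ge1-Cm^2/n$. On $\Omega$, if $x$ lies in one of these intervals $J$, then $|a(x+\Delta(x))-a(x)|\le h\inf_Ja^{[1]}$. Hence, with $a=\beta^\top u$,
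$$P_n\big(\beta^\top(W_\Delta-W_0)\big)^2\le8h^2\|a^{[1]}\|^2\le Cc_1^2|\beta|^2 .$$
If $c_1$ is small, the eigenvalues of $\hat S=P_nW_\Delta W_\Delta^\top$ therefore lie in $[\lambda^2/4,C]$ on $\Omega$. This proves the claim about the rank. From now on let $m^2/n\to0$, and work on $\Omega$.

*Removing the least squares fit.* The normal equations give
$$\hat\theta_n=P_n\varepsilon_\Delta-(P_nW_\Delta)^\top\hat S^{-1}P_n(W_\Delta\varepsilon_\Delta).$$
By (2.4), $|P_nW_\Delta|=O_p(\sqrt{m/n})$. To bound the last factor, write at the point $Z_j$
$$W_\Delta\varepsilon_\Delta=W_{\Delta_j}\varepsilon_{\Delta_j}+(W_\Delta-W_{\Delta_j})\varepsilon_{\Delta_j}+W_\Delta(\varepsilon_\Delta-\varepsilon_{\Delta_j}),$$
and average over $j$.

By (2.3) and (6.3), Lemma 2.1 applies to $f_d=W_d\varepsilon_d$ with $\ell=Cm^{3/2}$. So the first average is $P_n(W_0\varepsilon_0)+O_p(m^{3/2}/n)=O_p(\sqrt{m/n})$. The second is $O_p(m^{3/2}/n)$, by (2.3) and conditioning on $\Delta_j$. The third has norm at most $\|\hat S\|^{1/2}\max_j|(\varepsilon_\Delta-\varepsilon_{\Delta_j})(Z_j)|\le Cm^{3/2}/n$. Thus

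$$\hat\theta_n=P_n\varepsilon_\Delta+O_p(m/n). \tag{6.4}$$

*The influence of an observation on its own residual.* Lemma 2.1 with $f_d=\varepsilon_d-\theta$ gives

$$\frac1n\sum_j\varepsilon_{\Delta_j}(Z_j)=P_n\varepsilon_0+O_p(m/n). \tag{6.5}$$

With $d=\Delta_j$ and $z=Z_j$, Taylor's formula, (2.3) and (6.2) yield

$$(\varepsilon_\Delta-\varepsilon_d)(z)=-\gamma(d)^\top(W_\Delta-W_d)(z)-\frac1nW_d(z)^\top D\gamma(d)g_z+O\Big(\frac{m^{5/2}}{n^2}\Big). \tag{6.6}$$

The first term on the right is at most $(a^{[1]}(X_j)+a^{[1]}(Y_j))/n$ in absolute value, where $a=\gamma(\Delta_j)^\top u$ is independent of $Z_j$. By (6.1), its average is $O_p(m/n)$. The remainder is $O(m/n)$.

For the second term write
$$W_d^\top D\gamma(d)g_z-W_0^\top D\gamma(0)g_z=(W_d-W_0)^\top D\gamma(d)g_z+W_0^\top\big(D\gamma(d)-D\gamma(0)\big)g_z .$$
For fixed $d$, apply Lemma 2.2 to each summand. In the first, $w=Cm\|d\|_\infty$ and $\|L\|\le Cm$. In the second, $w=C$ and $\|L\|\le Cm^2\|d\|_\infty$. So the difference has $L_2(Q)$ norm at most $Cm^2\|d\|_\infty\log m$. Conditioning on $\Delta_j$ shows that its average over the sample is $O_p(m^2\log m/\sqrt n)$.

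Finally, the function $z\mapsto-W_0(z)^\top D\gamma(0)g_z$ has mean $\tau_Q(L_{a_*})$, and by Lemma 2.2 its norm is at most $Cm\log m$. Its sample mean is therefore $\tau_Q(L_{a_*})+O_p(m\log m/\sqrt n)$. Combining (6.4), (6.5) and (6.6), we arrive at
$$\hat\theta_n=P_n(\psi-\psi_m)+\frac{\tau_Q(L_{a_*})}n+O_p\Big(\frac mn+\frac{m^2\log m}{n^{3/2}}\Big).$$
In view of (2.1), this is (3.1). □

REMARK. Under the hypotheses of (3.1), the proof also locates the source of the logarithm. If the true $F$ is used in place of $\hat F$, then (6.4) holds with $\Delta=0$, and (1.2) follows from $m^2/n\to0$ alone. Adding an intercept to the regression, on the other hand, does not remove the bias. The fitted intercept is $\hat\theta_n(\psi)/\hat\theta_n(1)$, and $\hat\theta_n(1)=1+O_p(m/n)$ by (6.4). So it satisfies (3.1) too.
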